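# A Small-Gain Proof of Stability for a Passivity-Based Design of Event-Triggered Networked Control Systems with Communication Delays and Signal Quantizations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this report, we give a short proof of the main theorem of Rahnama, Xia and Antsaklis on event-triggered networked control. The theorem concerns a plant and a controller that are Input Feed-Forward Output Feedback Passive (IF-OFP), where the controller has a positive output passivity index. They communicate through relative-threshold event-detectors, sector-bounded quantizers, and delays whose rates of change are bounded by a constant less than one. The theorem states that the loop is finite-gain $L_2$-stable if a static transformation $M$ at the plant meets explicit design conditions.

We show that these conditions are a small-gain condition in disguise. The matrix $M$ closes a proportional loop around the plant. One cross-term estimate bounds the gain of that loop, and the triangle inequality then accounts for the network and the disturbance. The proof needs no passivity property of the transformed controller, no storage function for the interconnection, and no case distinction.

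## 1 Introduction

In a Networked Control System (NCS), a plant and a remote controller exchange data over a shared channel, which delays and quantizes what it carries [3]. Event-triggered control lowers the load on the channel by sending a new sample only when the previous one has become too inaccurate. A stability proof has to account for all of these effects together.

Two lines of earlier work are relevant here.

1) Input-to-state stability. The sampling error is treated as a perturbation of the state feedback in [4]. Small-gain arguments in this setting are developed in [5, 6].

2) Input-output stability. In [7], Yu and Antsaklis use passivity to obtain finite-gain $L_2$-stability under event-triggering, delays and quantization. In [1], Rahnama, Xia and Antsaklis treat IF-OFP systems with event-detectors on both sides of the network. The journal version is [2], and [8] surveys the area. Our numbering and comparisons refer to the report [1], which is the version we consulted.

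The main result of [1] is its Theorem 3, which is proved there in three stages. First, the gain of the remote path (links, quantizers and controller) is estimated. Second, the matrix $M$ is used to convert this gain bound into passivity indices for a transformed controller. Third, the storage functions of the plant and the transformed controller are added. This gives a quadratic form in four signals, whose four cross terms are estimated separately, with two cases according to the sign of an index.

We keep the first stage and replace the other two by a three-line argument. Since the remote path already has a gain bound, it is enough to find one for the plant with its local feedback. The disturbance enters at the same point as the remote signal, so it needs no estimate of its own. We prove the theorem for the model of [1] and its whole range of parameters, using no outside result.

The general strategy is not ours. Loop transformations and the small-gain argument go back to Zames [9]. Matiakis, Hirche and Buss [10, 11] used a local static transformation to turn an IF-OFP plant into a finite-gain system and thereby tolerate delays. Their work, which has no event-triggering, is the closest to ours in method. The estimates for the remote path and the weight $\alpha$ in our cross-term estimate come from [1]. Our contribution is the gain bound for the event-triggered local loop, and the observation that the conditions of [1] make the loop gain less than one.

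Section 2 fixes the definitions, and sections 3 and 4 describe the problem and the model. Section 5 contains the proof. Section 6 gives a consequence for packet dropouts, section 7 a numerical example, and section 8 concludes.

## 2 Mathematical Preliminaries

All signals take values in $\mathbb R^m$ and are locally square integrable. We write $|\cdot|$ for the Euclidean norm. For an arbitrary finite horizon $\tau>0$, we write
$$\langle u,y\rangle=\int_0^\tau u^T(t)y(t)\,dt,\qquad \|u\|^2=\langle u,u\rangle .$$
None of our constants depends on $\tau$.

**Definition 1.** A system with state $x$, input $u$ and output $y$ is IF-OFP$(\nu,\rho)$, where $\nu,\rho\in\mathbb R$, if there is a storage function $V\ge0$ such that along all solutions
$$V(x(t_1))-V(x(t_0))\le\int_{t_0}^{t_1}\big(u^Ty-\nu|u|^2-\rho|y|^2\big)\,dt,\qquad t_1\ge t_0 .$$

We use only the following consequence, in which $V^0=V(x(0))$:
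$$\langle u,y\rangle\ge\nu\|u\|^2+\rho\|y\|^2-V^0. \tag{1}$$

**Definition 2.** A system is finite-gain $L_2$-stable from $w$ to $y$ if there are a constant $\Gamma$, and a number $B$ depending only on the initial state, such that $\|y\|\le\Gamma\|w\|+B$ for every input $w$ and every $\tau$.

We also use Young's inequality:
$$\langle u,y\rangle\le\frac1{2a}\|u\|^2+\frac a2\|y\|^2\qquad(a>0). \tag{2}$$

## 3 Problem Statement

The plant $G_p:u_p\mapsto y_p$ is IF-OFP$(\nu_p,\rho_p)$. The controller $G_c:u_c\mapsto y_c$ is IF-OFP$(\nu_c,\rho_c)$ with $\rho_c>0$. Their initial storages are $V_p^0$ and $V_c^0$. Both systems may be nonlinear, and $\nu_p,\nu_c$ may have either sign.

An external input $w_1$ acts at the plant, and the goal is finite-gain $L_2$-stability from $w_1$ to $y_p$. As in Theorem 3 of [1], this is an estimate along solutions. It holds on every interval $[0,\tau]$ on which a closed-loop solution is defined, and it makes no assertion about existence of solutions or inter-event times.

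## 4 Event-Triggered Networked Control System's Structure

This section describes the model of [1] and records the bound that each block satisfies.

### 4.1 Event-Triggering Conditions

For $i\in\{p,c\}$, let $\hat y_i(t)$ be the most recent sample of $y_i$. The first sample is taken at time $0$. A new one is triggered by $|y_i-\hat y_i|^2>\delta_i|y_i|^2$, where $\delta_i\in(0,1]$. Hence
$$|y_i-\hat y_i|\le\sqrt{\delta_i}\,|y_i|,\qquad |\hat y_i|\le(1+\sqrt{\delta_i})\,|y_i| . \tag{3}$$

### 4.2 Signal Quantizations

The quantizers $Q_p,Q_c$ are passive. This means that $Q_i$ acts componentwise by odd maps $q$ with $a_i\xi^2\le\xi q(\xi)\le b_i\xi^2$, where $0\le a_i<b_i$. Hence
$$|Q_i(x)|\le b_i|x| . \tag{4}$$

### 4.3 Time-varying Network Induced Delays

Link 1 runs from the plant to the controller, and link 2 runs back. The delays $T_\ell\ge0$ are continuously differentiable, possibly unbounded, and satisfy $|\dot T_\ell|\le d_\ell<1$. As in [1], a packet sent at time $t$ arrives at time $\phi_\ell(t)=t+T_\ell(t)$ and is held until the next arrival. The hold outputs zero before the first arrival.

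Let $f$ be the piecewise constant signal of sent values, and let $H_\ell f$ be the output of the hold. Since $\phi_\ell$ is increasing, $(H_\ell f)(\phi_\ell(t))=f(t)$. Since $\phi_\ell(t)\ge t$, a change of variables gives
$$\|H_\ell f\|^2=\int_{\{t\ge0:\ \phi_\ell(t)\le\tau\}}|f(t)|^2\,\dot\phi_\ell(t)\,dt\le(1+d_\ell)\|f\|^2 . \tag{5}$$
A nonzero initial value in the hold would add a constant to (5), which affects only $B$ in Definition 2.

### 4.4 $M$-Transformation Matrix

The matrix $M$ is lower triangular with scalar entries $m_{11},m_{21},m_{22}$, where $m_{22}\ne0$. It maps $(\hat y_p,\tilde y_c)$ to $(m_{11}\hat y_p,u_r)$. Here $u_r$ is the signal received from the controller, and $\tilde y_c$ is the feedback applied to the plant. The closed loop is
$$
\begin{aligned}
u_c&=H_1Q_p(m_{11}\hat y_p), &\qquad u_r&=H_2Q_c(\hat y_c),\\
u_r&=m_{21}\hat y_p+m_{22}\tilde y_c, & u_p&=w_1-\tilde y_c .
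\end{aligned}\tag{6}
$$

## 5 Main Results

### 5.1 Finite-Gain $L_2$-Stability Analysis of the Local Loop

**Theorem 1.** *Let the plant be IF-OFP$(\nu_p,\rho_p)$, and let $\hat y_p$ satisfy (3). Suppose that, for constants $k>0$ and $g,c_0\ge0$,*
$$u_p=w_1-k\hat y_p-v,\qquad \|v\|\le g\|\hat y_p\|+c_0 . \tag{7}$$
*Suppose also that, for some $\alpha>0$,*
$$\frac1{2k}+\nu_p\ge\frac1{2\alpha},\qquad \eta:=\rho_p-\frac{\alpha\delta_p}2>0,\qquad g<h:=\sqrt{k^2+\frac{2k\eta}{(1+\sqrt{\delta_p})^2}} . \tag{8}$$
*Then*
$$\|y_p\|\le\frac{\|w_1\|+c_0+\sqrt{2kV_p^0}}{(1-g/h)\sqrt{2k\eta}} . \tag{9}$$

*Proof.* By (1), (2) with $a=\alpha$, (3) and the first condition in (8),
$$\langle u_p,\hat y_p\rangle=\langle u_p,y_p\rangle-\langle u_p,y_p-\hat y_p\rangle\ge-\frac1{2k}\|u_p\|^2+\eta\|y_p\|^2-V_p^0 . \tag{10}$$
Multiplying by $2k$ and adding $\|u_p\|^2+k^2\|\hat y_p\|^2$ to both sides gives
$$N^2:=k^2\|\hat y_p\|^2+2k\eta\|y_p\|^2\le\|u_p+k\hat y_p\|^2+2kV_p^0 . \tag{11}$$
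We have $u_p+k\hat y_p=w_1-v$ by (7), and $h\|\hat y_p\|\le N$ by (3). Therefore
$$N\le\|w_1\|+\|v\|+\sqrt{2kV_p^0}\le\|w_1\|+\frac gh\,N+c_0+\sqrt{2kV_p^0}.$$
Since $g<h$ and $\sqrt{2k\eta}\,\|y_p\|\le N<\infty$, this gives (9). ∎

### 5.2 The Design for the $M$-Transformation Matrix

We now state the main theorem. Its constants are
$$K=b_c^2(1+\sqrt{\delta_c})^2(1+d_2),\qquad A=\Big(\frac1{2\rho_c}+|\nu_c|\Big)b_p^2(1+d_1)m_{11}^2,$$
$$\tilde\rho_c=\frac{\rho_cm_{22}^2}{2K},\qquad \tilde\nu_c=\frac K{2\rho_cm_{22}^2}-A .$$

**Theorem 2** ([1, Theorem 3]). *Consider the system (6) under the assumptions of sections 3 and 4. Suppose that $m_{21}m_{22}=-K/\rho_c$ and that, for some $\alpha,\gamma>0$,*
$$\tilde\rho_c+\nu_p-|\nu_p|>\frac1{2\alpha},\qquad \beta:=\rho_p-\frac{\alpha\delta_p}2+2(1+\delta_p)\min\{\tilde\nu_c,0\}>\frac1{4\gamma}. \tag{12}$$
*Then the system is finite-gain $L_2$-stable from $w_1$ to $y_p$.*

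*Proof.* Put $v=u_r/m_{22}$ and $k=-m_{21}/m_{22}=1/(2\tilde\rho_c)$. Then $\tilde\nu_c=k/2-A$, and (6) gives $u_p=w_1-k\hat y_p-v$. Following the remote path backwards,
$$\frac{\|v\|^2}{2k}=\frac{\rho_c}{2K}\|u_r\|^2\le\frac{\rho_c}2\|y_c\|^2\le\Big(\frac1{2\rho_c}+|\nu_c|\Big)\|u_c\|^2+V_c^0\le A\|\hat y_p\|^2+V_c^0 . \tag{13}$$
The first and last inequalities follow from (3)–(6). The middle one is (1) for the controller, combined with (2) for $a=\rho_c$. Thus (7) holds with
$$g^2=2kA=k^2-2k\tilde\nu_c,\qquad c_0^2=2kV_c^0 . \tag{14}$$

The first condition in (12) implies the first in (8). The inequality $\beta>0$ says that $\eta>0$ and $-\tilde\nu_c<\eta/(2+2\delta_p)$. Since $2+2\delta_p\ge(1+\sqrt{\delta_p})^2$, it follows from (14) that $g<h$. So Theorem 1 applies. ∎

This completes the proof of the main theorem. The remarks below relate it to [1].

**Remark 1.** The hypotheses of Theorem 2 are those of [1] in compact form:

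- The equation for $m_{21}m_{22}$ combines the two conditions there on the size and sign of $m_{21}$.
- The lower bound there on $m_{22}^2$ is the first inequality in (12).
- The number $\beta$ is the two-case function $\beta(\tilde\nu_c)$.

The further requirement $\tilde\rho_c\tilde\nu_c<1/4$ of [1] is not needed.

**Remark 2.** The number $g$ bounds the gain of the remote path. By (11), $1/h$ bounds the gain of the local loop from $w_1-v$ to $\hat y_p$. The two branches of $\beta$ thus have separate meanings: one leaves the plant a positive margin $\eta$ after sampling, and the other keeps the loop gain $g/h$ below one.

Conditions (8) are weaker than (12). They contain $\nu_p$ in place of $\nu_p-|\nu_p|$, and $(1+\sqrt{\delta_p})^2$ in place of $2(1+\delta_p)$. Also, all our integrals start at time $0$, so the energy of packets in transit never has to be included in a storage function.

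**Remark 3.** Theorem 1 also contains the auxiliary Theorem 2 of [1]. There, $\hat y_p\mapsto\tilde y_c$ is any IF-OFP$(\tilde\nu_c,\tilde\rho_c)$ system whose indices satisfy (12), so that $\tilde\rho_c>0$. Let $\tilde V_c^0$ be its initial storage, and put $k=1/(2\tilde\rho_c)$ and $v=\tilde y_c-k\hat y_p$. Then (1) for this system reads
$$\|v\|^2\le(k^2-2k\tilde\nu_c)\|\hat y_p\|^2+2k\tilde V_c^0 .$$
Hence (7) holds with $g^2=\max\{k^2-2k\tilde\nu_c,0\}$, and (8) follows as above.

**Remark 4.** The statement in [1] does not specify a gain, but its proof yields one, which can be smaller than that of (9). This gain can also be recovered from (11).

Put $\nu'=\nu_p-|\nu_p|$, so that $\nu_p\|u_p\|^2\ge\nu'(\|\tilde y_c\|^2+\|w_1\|^2)$. Then (1) for the plant remains true when $(u_p,\nu_p,V_p^0)$ is replaced by $(-\tilde y_c,\nu',E)$, where
$$E=V_p^0+\langle w_1,y_p\rangle-\nu'\|w_1\|^2 .$$
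By (12), the same replacement is valid in (10) and (11), and it gives $N^2\le\|v\|^2+2kE$. With (3) and (13), this yields
$$\beta\|y_p\|^2\le\eta\|y_p\|^2+\tilde\nu_c\|\hat y_p\|^2\le E+V_c^0 .$$
Applying (2) to $\langle w_1,y_p\rangle$ with $a=1/(2\gamma)$, we obtain the energy bound of [1]:
$$\Big(\beta-\frac1{4\gamma}\Big)\|y_p\|^2\le(\gamma+|\nu_p|-\nu_p)\|w_1\|^2+V_p^0+V_c^0 .$$

## 6 Robustness of the Networked Control Design

The network enters Theorem 1 only through $g$ and $c_0$, so packet dropouts can be treated by changing these two numbers. In this section, the event-detectors and the local feedback use every sample, whether or not it is delivered. Each receiver holds the last packet that reached it. We do not revisit the separate dropout and inter-event results in section 6 of [1].

**Proposition 1.** *Assume the hypotheses of Theorem 2, with $g$ and $h$ as in (14) and (8). Suppose that side $i\in\{p,c\}$ loses at most $n_i$ consecutive packets. On each side with $n_i>0$, suppose that consecutive sampling times $t_j<t_{j+1}$ satisfy*
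$$|y_i(t_j)|\le(1+\sqrt{\delta_i})\,|y_i(t_{j+1})| ,$$
*which follows from (3) when $y_i$ is continuous. If*
$$(1+\sqrt{\delta_p})^{n_p}(1+\sqrt{\delta_c})^{n_c}\,g<h,$$
*then the system is finite-gain $L_2$-stable from $w_1$ to $y_p$.*

*Proof.* A lossy link behaves as a lossless link whose quantizer is fed the latest sample that was not lost, or zero if there is none. That sample is at most $n_i$ events old, so its norm is at most $(1+\sqrt{\delta_i})^{n_i}|\hat y_i|$. Inserting these factors in (13) gives (7), with $g$ and $c_0$ multiplied by $(1+\sqrt{\delta_p})^{n_p}(1+\sqrt{\delta_c})^{n_c}$. Theorem 1 then applies. ∎

## 7 Numerical Example

Consider any plant and controller with the indices used in section 7 of [1], namely $(\nu_p,\rho_p)=(0,1.8)$ and $(\nu_c,\rho_c)=(0.49,0.27)$. The other data there are $b_p=b_c=2$, $d_1=0.3$, $d_2=0.2$, $\delta_p=0.4$, $\delta_c=0.15$, $\alpha=1$, $m_{11}=0.16$ and $m_{22}^2=49.46$, with $m_{21}$ determined as in Theorem 2.

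These give $k\approx0.692$, $\eta=1.6$, $g\approx0.657$ and $h\approx1.144$. The loop gain is therefore at most $g/h\approx0.574$. Moreover, $(1+\sqrt{0.4})\,g/h\approx0.937<1$. So if $y_p$ is continuous and the return link is lossless, Proposition 1 permits isolated losses on the link from the plant to the controller.

## 8 Conclusion

We have proved the stability theorem of [1] by comparing two gains. The remote path has gain at most $g$, the event-triggered plant with its local feedback has gain at most $1/h$, and the design conditions on $M$ imply $g<h$. The same argument works under the weaker conditions (8), and for any remote path that satisfies (7).
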